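\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Int}{Int}

\title{When Do Disjoint Discs Make a Classifier?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hajij and Istvan regard labeled data in $\R^n$ as separated when the classes lie in disjoint topologically embedded discs. We ask whether such data can always be classified by a softmax network of width $n$ with monotone activations. The answer is yes for arbitrary compact classes exactly when $n\le 2$, for polyhedral classes exactly when $n\le 3$, and for smooth classes exactly when $n\neq 4$. For $n\geq 5$ we also find which singularities cause the failure. If the classes are codimension two submanifolds whose singularities are modeled on a knot $J$, then the answer is yes if and only if the group of $J$ has no nontrivial perfect subgroup. In particular, there are two piecewise linear spheres in $\R^n$ that lie in disjoint discs and that no such network can classify, at any depth.
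\end{abstract}

\maketitle

\section{Introduction}

A topological account of classification has to say when the classes count as untangled. Hajij and Istvan \cite[Definition 5.1]{HI} give a short answer: a continuous map into Euclidean space separates the data if the images of the classes lie in disjoint embedded discs. A softmax network needs more, since each class must land in its own Voronoi cell. The two conditions are identified in \cite[Theorem 6.1]{HI}. For a fixed network they differ, as one sees by permuting the outputs. The natural question is whether they differ in a way that further layers cannot repair:

\begin{quote}
\textit{If the classes lie in disjoint embedded discs in $\R^n$, can layers of width $n$ finish the classification?}
\end{quote}

The answer is known to be yes for smooth balls. A topologically embedded disc, however, can be wild, like the Alexander horned ball, and the data can touch its boundary.

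In this article we answer the question in every dimension, for networks with monotone activations. The answer depends on the regularity of the classes (Theorem \ref{main}):

\begin{center}
\begin{tabular}{l|cccc}
classes & $n\le2$ & $n=3$ & $n=4$ & $n\ge5$\\ \hline
compact sets & yes & no & no & no\\
polyhedra & yes & yes & no & no\\
smooth submanifolds & yes & yes & no & yes
\end{tabular}
\end{center}

Most of the work is in the last column. We first show that the wildness of a disc is harmless when the local fundamental groups of the complement of the class have no nontrivial perfect subgroup. We then use a perfect subgroup of a knot group to build a wild disc around a piecewise linear sphere. Together these results give an exact criterion for classes with knot singularities (Theorem \ref{knots}).

\section{Previous Work}

The limitations of networks whose width does not exceed the input dimension were studied in \cite{HS,Jo}. Yang \cite{Ya} and Ren and Lim \cite{RL} proved that a nonzero linking number obstructs classification at this width. In the other direction, Yang, Zhou and Zhou \cite{YZZ}, using the approximation theorem of Hwang \cite{Hw}, proved that width $n$ suffices for classes inside disjoint smooth balls, and that width $n+1$ always suffices. Our positive result replaces their smooth balls by arbitrary closed topological discs. Our negative results cannot be detected by linking numbers, or by any invariant of link homotopy, because the classes lie in disjoint contractible sets.

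On the topological side, the closest work is the cellularity criterion of McMillan \cite{Mc}. It decides when a whole disc has small ball neighborhoods. We adapt its strategy to a subset of a disc which fails the criterion. Our wild disc is made from infinite gropes \cite{Ca} and a spun form of Bing's shrinking argument \cite{Bi,Ed}. Its boundary is locally flat away from a tame Cantor set, and spheres of this kind were constructed by Daverman \cite{Da75}. The new step is to place that Cantor set on the singular set of a given polyhedron, so that the disc contains the polyhedron. A related weakening of splitting, by homology spheres, was studied by Golla and Marengon \cite{GM}.

The columns $n\le 2$ and $n=4$ of the table, and the entry for compact sets in $\R^3$, are quick consequences of classical theorems. We have not found Theorems \ref{positive}, \ref{wild}, \ref{pair} or \ref{knots} in the literature.

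\section{Background}

A \textit{disc} in an $n$-manifold is a subset homeomorphic to the closed unit $n$-ball. A \textit{smooth ball} is the image of a smooth embedding of that ball. We write PL for piecewise linear. A group is \textit{perfect} if it equals its commutator subgroup, and \textit{hypoabelian} if it has no nontrivial perfect subgroup. Abelian groups and free groups are hypoabelian.

Besides standard tools, such as general position and the loop theorem, we use the following three results.

\begin{theorem}[McMillan's engulfing lemma \cite{Mc}]\label{engulf}
Let $V_0\subset\cdots\subset V_n$ be open subsets of a PL $n$-manifold such that each inclusion is null-homotopic. Then every compact polyhedron in $V_0$ of dimension at most $n-3$ lies in the interior of a PL $n$-ball in $V_n$.
\end{theorem}

\begin{theorem}[\v Cernavski\u\i{} \cite{Ce}, Daverman \cite{Da73,Da77}]\label{ulc}
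Let $n\ge5$, let $\Sigma\subset S^n$ be a topological $(n-1)$-sphere, and let $\Omega$ be a component of $S^n\setminus\Sigma$. Suppose that every neighborhood $O$ of every $x\in\Sigma$ contains a neighborhood $O'$ of $x$ such that loops in $O'\cap\Omega$ contract in $O\cap\Omega$. Then $\Omega\cup\Sigma$ is a disc.
\end{theorem}

\begin{theorem}[small exotic $\R^4$; see \cite{DF} and {\cite[Section 9.3]{GS}}]\label{exotic}
There are an open set $R\subset\R^4$ homeomorphic to $\R^4$ and a compact subset of $R$ that lies in no smooth ball in $R$.
\end{theorem}

\section{Data, Discs and Networks}

\subsection{Disc-Separated Data}
Topologically labeled data \cite{HI} consists of a disjoint union $D$ of compact manifolds, a continuous map $h:D\to\R^n$, and a continuous labeling of a closed subset of $h(D)$ by $d$ labels. We only need the \textit{classes} $\D_1,\dots,\D_d$, which are disjoint nonempty compact subsets of $\R^n$. If all of $h(D)$ is labeled, the classes are polyhedra when $h$ is PL, and smooth submanifolds when $h$ is a smooth embedding. We allow submanifolds to have boundary, and to have components of different dimensions. Disjoint intervals in $\R$ are classified by affine scores, so we assume $n\ge2$.

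\begin{definition}
The data is \textit{disc-separated} if there are disjoint discs $A_1,\dots,A_d\subset\R^n$ with $\D_i\subset A_i$.
\end{definition}

Thus a map separates data in the sense of \cite{HI} precisely when the images of the classes are disc-separated.

\subsection{Narrow Networks}
We consider networks
\[
Net=\mathrm{softmax}\circ\Lambda\circ f_L\circ\cdots\circ f_1,\qquad f_j(x)=\sigma_j(W_jx+b_j),
\]
where $\Lambda$ is an affine map to $\R^d$, and each activation $\sigma_j$ is continuous, monotone and applied to each coordinate. The \textit{width} is the largest output dimension of an $f_j$. The network \textit{classifies} the data if its $i$th output is strictly the largest on $\D_i$, for each $i$. This is the Voronoi condition of \cite{HI}. Data in $\R^n$ is \textit{narrowly classifiable} if some network of width at most $n$ classifies it.

The next proposition is essentially known. It combines \cite{YZZ} with a perturbation argument as in \cite{Jo}.

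\begin{proposition}\label{balls}
Data is narrowly classifiable if and only if its classes lie in the interiors of disjoint smooth balls. In that case leaky ReLU activations suffice.
\end{proposition}

\begin{proof}
Suppose that a network of width at most $n$ classifies the data. Pad its layers to width $n$ with unused neurons. Approximate each $W_j$ by an invertible matrix, and each $\sigma_j$, uniformly on a large interval, by a diffeomorphism of $\R$. By compactness the new network still classifies the data. Its hidden layers compose to a diffeomorphism $H$ of $\R^n$, and the sets $H(\D_i)$ lie in disjoint open convex sets. Enclose each $H(\D_i)$ in a smooth ball in its convex set, and apply $H^{-1}$.

Conversely, suppose the balls exist, and choose distinct points $p_i$ outside them. By \cite[Section 4]{YZZ}, a leaky ReLU network of width $n$ maps each $\D_i$ into any prescribed small ball about $p_i$. Follow it with the affine scores $y\mapsto2\langle y,p_i\rangle-\|p_i\|^2$.
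\end{proof}

\section{Replacing a Wild Disc by a Smooth Ball}

The purpose of this section is to find a condition on a class, and not on the disc around it, which allows the disc to be replaced by a smooth ball.

\begin{definition}
Let $K\subset\R^n$ be compact. A point is \textit{mild} for $K$ if it has arbitrarily small open neighborhoods $O$ such that every component of $O\setminus K$ has hypoabelian fundamental group.
\end{definition}

Points outside $K$ are mild. All points are mild for a smooth submanifold, since the groups are trivial or infinite cyclic. All points are mild for a polyhedron in $\R^3$, since for a cone neighborhood they are fundamental groups of open subsets of $S^2$, which are free.

\begin{theorem}\label{positive}
Let $A\subset\R^n$ be a disc and let $K\subset A$ be compact. Suppose that either
\begin{enumerate}
\item $n=3$ and every point is mild for $K$, or
\item $n\ge5$ and all but finitely many points are mild for $K$.
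\end{enumerate}
Then every open set $U\supset A$ contains a smooth ball with $K$ in its interior.
\end{theorem}

\subsection{Loops Near a Wild Disc}
Put $E=\R^n\setminus A$, so that $\overline E=\R^n\setminus\Int A$. Fix a homeomorphism of $A$ with the unit ball, which gives $A$ a center $o$ and radii. For every $\varepsilon>0$ there is $\delta>0$ with the following two classical properties.
\begin{enumerate}
\item[(L1)] A loop in $\overline E$ of diameter less than $\delta$ contracts in a subset of $\overline E$ of diameter less than $\varepsilon$.
\item[(L2)] Two points of $E$ at distance less than $\delta$ are joined by a path in $E$ of diameter less than $\varepsilon$. A loop in $E$ of diameter less than $\delta$ bounds a singular orientable surface in $E$ of diameter less than $\varepsilon$.
\end{enumerate}
Property (L1) holds because radial projection in $A$ retracts the open set $\R^n\setminus\{o\}$ onto $\overline E$. For (L2), take a small open neighborhood $O$ of a point of $\partial A$ such that $O\cap A$ is homeomorphic to a closed half-space. Duality gives $H_i(O,O\setminus A)\cong H_c^{n-i}(O\cap A)=0$ for all $i$. So a reduced cycle of $E$ that lies in a round ball in $O$ bounds in $O\setminus A$. Compactness of $\partial A$ makes both statements uniform.

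By moving first vertices and then edges, we obtain the following from (L2).
\begin{enumerate}
\item[(L3)] Let $u:D^2\to\overline E$ send $\partial D^2$ into $E$, and let $\varepsilon>0$. For every sufficiently fine triangulation of $D^2$, there is a map of the $1$-skeleton into $E$ that is $\varepsilon$-close to $u$, equals $u$ on $\partial D^2$, and sends the boundary of each triangle to a loop of diameter less than $\varepsilon$.
\end{enumerate}

The next observation is familiar in the study of wild spheres.

\begin{lemma}\label{perfect}
For every open set $O$ and every base point in $O\cap E$, the kernel of $\pi_1(O\cap E)\to\pi_1(O\cap\overline E)$ is perfect.
\end{lemma}

\begin{proof}
Let $\gamma$ lie in the kernel. A null-homotopy of $\gamma$ has compact image in $O$. By (L3), $\gamma$ is a product of conjugates of arbitrarily small loops near this image. By (L2), each of these is a product of commutators of small loops in $O\cap E$. By (L1), the latter loops contract in $O\cap\overline E$, so they lie in the kernel however they are joined to the base point.
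\end{proof}

\begin{lemma}\label{push}
Under the hypotheses of Theorem \ref{positive}, let $W\supset A$ be open.
\begin{enumerate}
\item[(a)] A path in $W$ with ends in $E$ is homotopic in $W$, rel ends, to a path missing $A$.
\item[(b)] A map $u:D^2\to W$ with $u(\partial D^2)\subset E$ is homotopic in $W$, rel boundary, to a map missing $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), move the path off $o$, project it radially into $\overline E$, subdivide it, and use (L2).

For (b), let $Y$ be the finite set of points of $\partial A$ that are not mild. Perturb $u$ to miss $Y\cup\{o\}$. If $Y\neq\emptyset$ then $n\ge5$, and $u$ meets the radii ending in $Y$ in a compact subset of $\Int A$. General position in the coordinates of $\Int A$ removes these intersections. After radial projection we may therefore assume that $u(D^2)\subset\overline E\setminus Y$.

Cover $u(D^2)$ by finitely many small open sets $O\subset W$ as in the definition of a mild point, and apply (L3). If $\varepsilon$ is small, then by (L1) the boundary loop of each triangle contracts in $O\cap\overline E$ for one of these sets $O$. By Lemma \ref{perfect} it lies in a perfect subgroup of $\pi_1(O\cap E)$. The image of this subgroup in $\pi_1(O\setminus K)$ is perfect, hence trivial. So the triangle can be filled in $O\setminus K$. The resulting map misses $K$. Since the sets $O$ are small, the straight homotopy from it to $u$ stays in $W$.
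\end{proof}

\subsection{Finding the Ball}
We will use the fact that every neighborhood of $A$ contains a smaller one which is null-homotopic in it. This holds because $A$ is an absolute retract.

\begin{proof}[Proof of Theorem \ref{positive} for $n=3$]
The set $S^3\setminus A$ is connected, so $S^3\setminus U$ lies in a continuum $L$ missing $A$. Replace $U$ by the component of $S^3\setminus L$ containing $A$. By Alexander's theorem, every smooth $2$-sphere in $U$ now bounds a smooth ball in $U$.

Let $N\subset U$ be a compact smooth neighborhood of $A$ that is null-homotopic in $U$. By Lemma \ref{push}(b), every loop in $\partial N$ contracts in $U\setminus K$. This property of a surface survives compression in $U\setminus K$. The loop theorem therefore lets us compress $\partial N$ in $U\setminus K$ until it is a union of disjoint spheres.

For $x\in K$, the class of $\partial N$ in $H_2(\R^3\setminus\{x\};\mathbb Z/2)$ is nonzero, and compression preserves it. Hence $x$ is inside one of the spheres. The outermost spheres bound disjoint balls in $U$ whose interiors cover $K$. Join these balls by tubes in $U$.
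\end{proof}

\begin{proof}[Proof of Theorem \ref{positive} for $n\ge5$]
Choose open sets $A\subset V_0\subset\cdots\subset V_n=U$ with null-homotopic inclusions. Let $N\subset V_0$ be a compact connected smooth neighborhood of $A$, and give it a handle decomposition without $n$-handles. We will remove the handles of index $n-1$ and $n-2$ without losing $K$.

The cocores of the $(n-1)$-handles are arcs with ends on $\partial N$. By Lemma \ref{push}(a) and general position, they are isotopic rel ends to arcs missing $A$. Carry the decomposition along this isotopy, make these handles thin, and delete them. We may thus assume that all handles of $N$ have index at most $n-2$, and still $A\subset\Int N$.

Let $\Delta$ be the union of the cocores of the $(n-2)$-handles. These are $2$-dimensional, with boundary on $\partial N$. We claim that $\Delta$ is isotopic rel boundary to a surface missing $K$. Lemma \ref{push}(b), applied away from a collar of $\partial\Delta$, gives a homotopy to a map missing $K$. We may take that map to be an embedding and the homotopy to be generic. For $n\ge6$ the homotopy is then an isotopy.

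For $n=5$ it is an isotopy except at finitely many times, at which one sheet passes through another. Let $\Delta_1$ and $\Delta_2$ be the positions just before and just after such a time. Up to isotopy, $\Delta_1$ is obtained from $\Delta_2$ by a finger move along a short arc $\alpha$ joining the two sheets. In particular, $\Delta_1$ can be isotoped into any neighborhood of $\Delta_2\cup\alpha$. Suppose that an ambient isotopy has moved $\Delta_2$ off $K$. Each end of $\alpha$ is joined to $\partial N$ by a path in $\Delta_2$, which misses $K$. Applying Lemma \ref{push}(a) to $\alpha$ extended by these paths, we see that $\alpha$ is homotopic rel ends to an arc missing $K$. Since $2+2<5$, a generic such homotopy is an isotopy that meets $\Delta_2$ only at the ends of the arc. So $\Delta_2\cup\alpha$, and with it $\Delta_1$, can be moved off $K$. The claim follows by induction backwards along the homotopy.

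Now delete thin $(n-2)$-handles as before. We obtain a handlebody $N_0\subset V_0$ with $K\subset\Int N_0$ and with handles of index at most $n-3$. In a smooth triangulation of $U$, it is a regular neighborhood of a polyhedron of dimension at most $n-3$. By Theorem \ref{engulf} this polyhedron lies in the interior of a PL ball in $U$. By uniqueness of regular neighborhoods, so does $N_0$. The interior of that ball is homeomorphic to $\R^n$, and hence diffeomorphic to $\R^n$ because $n\ge5$ \cite{St}. It therefore contains a smooth ball with $K$ in its interior.
\end{proof}

\section{Wild Discs That Cannot Be Replaced}

Let $J\subset S^3$ be a PL knot with group $G=\pi_1(S^3\setminus J)$. For $n\geq5$ consider the join
\[
K_J^n=S^{n-4}*J\ \subset\ S^{n-4}*S^3=S^n .
\]
This is a PL $(n-2)$-sphere, and its complement is homotopy equivalent to $S^3\setminus J$. Along $S^{n-4}$ the pair is locally $\R^{n-4}\times(\R^4,cJ)$, where $cJ$ is the open cone on $J$. Elsewhere it is locally flat.

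\begin{theorem}\label{wild}
Let $n\ge5$, and suppose that $G$ is not hypoabelian. Then there are a disc $A\subset S^n$ containing $K_J^n$ and a loop in $S^n\setminus A$ that does not contract in $S^n\setminus K_J^n$.
\end{theorem}

We will construct the complement of $A$. We begin with an abstract model for it, and show that the boundary of the model compactifies to a sphere.

\subsection{The Model}\label{model}
Let $I=[-1,1]$ and $B=D^2\times I$, and call $\partial D^2\times I$ the \textit{rim} of $B$. A \textit{clasp} in $B$ is a pair of arcs hooked once through each other, as in the Alexander horned sphere. One arc descends from the top face to just below height $0$ and returns. The other rises from the bottom face to just above height $0$ and returns.

Place $g\ge1$ clasps side by side, and remove thin tubes about the $2g$ arcs. The closure of what remains is a \textit{block}. It is the product of $I$ with a surface of genus $g$ with one boundary circle. Its fundamental group is free on suitable meridians $a_1,b_1,\dots,a_g,b_g$ of the tubes, and the rim represents $\prod_j[a_j,b_j]$.

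Each tube is again a copy of $B$, so we can repeat the construction inside it, with any choice of $g\geq1$. Continuing forever gives tubes $B_w$ and blocks $P_w\subset B_w$, indexed by the vertices $w$ of a rooted tree. The vertex $w$ has $2g_w$ children $w1,w2,\dots$, and we write $|w|$ for its generation. Put
\[
M^3=\bigcup_wP_w,\qquad M=M^3\times D^2,\qquad M_w=P_w\times D^2 .
\]
The manifold $M^3$ is an open subset of $B$. It is a regular neighborhood of a locally finite $2$-complex $\mathcal G$, an infinite grope \cite{Ca}, made of the middle surfaces of the blocks and annuli connecting them. Hence $M$ is the mapping cylinder of a map $\partial M\to\mathcal G$, and we may take each cylinder line to lie in one $M_w$.

Identify $S^4$ with $\partial(B\times D^2)$ and $S^2$ with $\partial(I\times D^2)$. The tube $B_w=D^2\times I$ determines a subset
\[
T_w=D^2\times\partial(I\times D^2)=D^2\times S^2
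\]
of $S^4$. The sets $T_{wj}$ are disjoint and lie in $\Int T_w$, and
\begin{equation}\label{boundary}
\partial M=S^4\setminus\bigcap_k\ \bigcup_{|w|=k}T_w .
\end{equation}
Call $\{0\}\times S^2$ the \textit{core} of $T_w$. The core of $T_{wj}$ is obtained by spinning a clasp arc. Its projection to the core of $T_w$ folds it in half, onto a slightly enlarged hemisphere.

The following is a spun version of Bing's argument \cite{Bi}; compare \cite{Ed}. We give a proof which allows arbitrary genera $g_w$.

\begin{lemma}\label{shrink}
Let $Q_1,Q_2\subset T_w$ be disjoint closed sets. There are an integer $k$ and a homeomorphism of $T_w$, fixed on the boundary, that carries each descendant of $T_w$ of generation $k$ to a set missing $Q_1$ or missing $Q_2$.
\end{lemma}

\begin{proof}
Define the \textit{complexity} of a map $u:S^2\to T_w$ as the least number of disjoint circles in $S^2\setminus u^{-1}(Q_1\cup Q_2)$ such that no complementary region meets both $u^{-1}(Q_1)$ and $u^{-1}(Q_2)$. It is finite, and it does not increase under sufficiently small perturbations of $u$. We induct on the complexity $m$ of the core. If $m=0$, the core misses $Q_1$ or $Q_2$, and it suffices to squeeze the children toward it.

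Let $m\ge1$. Consider a circle $c$ in the core, bounding closed regions $\Delta_+$ and $\Delta_-$. A homeomorphism of $S^2$ isotopic to the identity carries the two enlarged hemispheres arbitrarily close to $\Delta_+$ and $\Delta_-$. Apply it to the second factor of $T_w$, tapering it off near $\partial T_w$, and then squeeze the first factor. The core of each child, suitably parametrized, is now arbitrarily close to one of the two folding maps
\[
\Delta_\pm\cup_c\Delta_\pm\longrightarrow\Delta_\pm .
\]
It is enough to choose $c$ so that both folding maps have complexity less than $m$, for then the induction hypothesis applies inside each child.

Take a system of $m$ circles realizing the complexity of the core. If $m=1$, let $c$ be that circle. If $m\ge2$, first choose $c$ to cross every circle of the system exactly twice. Such a curve exists by induction: omit an innermost circle, choose $c$ for the others, and then isotope $c$ within the region containing the omitted circle so that it crosses that circle twice. Each circle now meets $\Delta_\pm$ in one arc, which doubles to one circle. So both folding maps have complexity at most $m$.

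The tree dual to the system has at least two leaves. Hence two distinct circles of the system bound disjoint $2$-discs $e_+$ and $e_-$ containing no other circle. Reroute the arc $c\cap e_+$ so close to $\partial e_+\cap\Delta_+$ that $e_+\cap\Delta_+$ misses $Q_1\cup Q_2$. In the double of $\Delta_+$, the circle coming from $\partial e_+$ now bounds a region missing the preimage of $Q_1\cup Q_2$, and it can be discarded. Reroute $c\cap e_-$ in the same way for $\Delta_-$. Both complexities are now at most $m-1$.
\end{proof}

\begin{proposition}\label{sphere}
Compactify $\partial M$ by adding one point for each infinite branch of the tree, as the limit of the sets $M_w\cap\partial M$ along that branch. This end compactification is homeomorphic to $S^4$.
\end{proposition}

\begin{proof}
Cover $S^4$ by finitely many closed sets of diameter less than $\varepsilon/2$. Apply Lemma \ref{shrink} to each disjoint pair of these sets in turn, always working inside the descendants produced by the previous step. In the end, no set of a certain generation meets both members of a disjoint pair, so all of them have diameter less than $\varepsilon$.

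Repeat this inside those sets with $\varepsilon\to0$. The homeomorphisms stabilize on each compact subset of \eqref{boundary}. They identify $\partial M$ with the complement in $S^4$ of a Cantor set having one point for each branch, and the repositioned sets $T_w$ give neighborhood bases of these points.
\end{proof}

\subsection{A Disc Around a Suspended Knot}

\begin{proof}[Proof of Theorem \ref{wild}]
The suspension of a disc is a disc, and suspension preserves the homotopy type of a complement. So it suffices to treat $n=5$. Write $K=K_J^5$ and $X=S^5\setminus K$, and let $Z\subset K$ be the circle factor of the join. Each point of $Z$ has arbitrarily small \textit{box} neighborhoods $O$, which are products of an open interval with an open cone on $S^3$. For a box, the inclusion $O\setminus K\to X$ is a homotopy equivalence.

\textit{Step 1: a map of the model.} Let $\Gamma\le G$ be a nontrivial perfect subgroup. Assign a nontrivial element $\gamma\in\Gamma$ to the root. Having assigned $\gamma_w\in\Gamma$ to $w$, write
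\[
\gamma_w=\prod_{j=1}^{g_w}[\gamma_{w(2j-1)},\gamma_{w(2j)}],\qquad g_w\ge1,\quad\gamma_{wi}\in\Gamma .
\]
This determines a tree and a model as in Section \ref{model}. Choose boxes $O_w$ of diameter at most $2^{-|w|}$ such that the boxes of the children of $w$ have disjoint closures in $O_w$. They converge to a Cantor set $C\subset Z$ with one point for each branch.

Map the rim of $P_w$ to a loop in $O_w\setminus K$ in the free homotopy class of $\gamma_w$. The block $P_w$ is homotopy equivalent to a graph. The relation above therefore lets us extend the maps on its rim and on the rims of its children to a map $P_w\to O_w\setminus K$. Together these give a map $f:M^3\to X$.

\textit{Step 2: an embedding of the model.} Both $M^3$ and $X$ are parallelizable. By Hirsch's immersion theorem \cite{Hi}, $f|_{\Int M^3}$ is homotopic to an arbitrarily close immersion with trivial normal bundle. Since $2+2<5$, we may assume that this immersion is injective on $\mathcal G$. It still sends $\mathcal G\cap P_w$ into $O_w\setminus K$, so it embeds $\mathcal G$ as a closed subset of $S^5\setminus C$.

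Using the normal framing, extend it to a local diffeomorphism from a neighborhood of $\mathcal G$ in $M$ to $X$. This is injective on a smaller neighborhood. Shrink $M$ into that neighborhood along the cylinder lines. We obtain an embedding
\[
\iota:M\to X\qquad\text{with}\qquad\iota(M_w)\subset O_w,
\]
such that $\iota(\partial M)$ is bicollared and $\iota(\Int M)$ contains a loop in the class of $\gamma$.

\textit{Step 3: the disc.} By Proposition \ref{sphere}, $\Sigma=\iota(\partial M)\cup C$ is a continuous injective image of $S^4$, hence a topological sphere. The set $\iota(\Int M)$ is connected, open, and closed in $S^5\setminus\Sigma$. So it is one of the two components of $S^5\setminus\Sigma$. Let $\Omega$ be the other one, and put
\[
A=\Omega\cup\Sigma=S^5\setminus\iota(\Int M).
\]
Then $A$ contains $K$ and misses a loop that is essential in $X$.

It remains to check the hypothesis of Theorem \ref{ulc}. At points of $\iota(\partial M)$ it follows from the bicollar. Let $x\in C$ and $\varepsilon>0$, and choose $k$ with $2^{-k}<\varepsilon$. The sets $\iota(M_w)$ with $|w|<k$ form a compact set missing $C$. Choose a round ball about $x$, of radius less than $\varepsilon$, that misses this compact set. A loop of $\Omega$ in this ball contracts in the ball. By general position, the contraction can be made to miss first the circle $Z$ and then the $2$-complex $\iota(\mathcal G)$. Push it along the cylinder lines to $\iota(\partial M)$, and then slightly along the bicollar into $\Omega$. Only lines in boxes of generation at least $k$ are used. So the loop contracts in $\Omega$ within distance $3\varepsilon$ of $x$, and $A$ is a disc.
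\end{proof}

\subsection{Entangling Two Discs}
The loop in Theorem \ref{wild} cannot serve as a second class, because it lies in no disc disjoint from $A$. We instead entangle two copies of $A$ using a canceling pair of surgeries, in the manner of Mazur \cite{Ma}.

\begin{theorem}\label{pair}
Let $n\ge5$, and suppose that $G$ is not hypoabelian. Then there are PL $(n-2)$-spheres $K_1,K_2\subset\R^n$, with the same local models as $K_J^n$, that lie in disjoint discs but not in the interiors of disjoint smooth balls.
\end{theorem}

\begin{proof}
We work in the PL category. Take two copies $(S^n,A_i,K_i,\gamma_i)$ of the sphere, disc, suspended knot and loop of Theorem \ref{wild}. Form the connected sum of the ambient spheres along balls missing $A_1$ and $A_2$. The complement of $K_1\cup K_2$ has group $G_1*G_2$, with $G_i\cong G$. Base the loops $\gamma_i$ in the neck, using paths that miss the discs. Then $t=[\gamma_1,\gamma_2]$ is represented by a loop missing $A_1\cup A_2$, and it has infinite order in $G_1*G_2$.

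Take a connected sum with $S^1\times S^{n-1}$ in the neck, which adds a free generator $x$. Choose an embedded circle missing $A_1\cup A_2$ that represents $txt^{-1}x^{-2}$. In the ambient manifold $S^1\times S^{n-1}$ this circle represents a generator of the fundamental group, so it is isotopic to $S^1\times\{\mathrm{pt}\}$. Surgery on it, with the framing corresponding to the product framing, gives $S^n$ again. The discs $A_i$ and the spheres $K_i$ are untouched.

In the new sphere, the complement of $K_1\cup K_2$ has group
\[
\Pi=\langle\, G_1*G_2,\ x\mid txt^{-1}=x^2\,\rangle .
\]
This is the amalgamated product of $G_1*G_2$ and the Baumslag--Solitar group $\langle t,x\mid txt^{-1}=x^2\rangle$ over the infinite cyclic group $\langle t\rangle$. In particular $x\ne1$ in $\Pi$. Setting $x=1$ therefore defines a surjection $\Pi\to G_1*G_2$ that is not injective.

If we remove only $K_1$, then $\gamma_2$ and $t$ become trivial, and the relation kills $x$. So $\pi_1(S^n\setminus K_1)\cong G_1$ in the new sphere, and likewise $\pi_1(S^n\setminus K_2)\cong G_2$.

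Delete a point outside $A_1\cup A_2$ to obtain $\R^n$. If a smooth ball contained $K_1$ in its interior and missed $K_2$, van Kampen's theorem would give
\[
\Pi\cong\pi_1(S^n\setminus K_1)*\pi_1(S^n\setminus K_2)\cong G_1*G_2 .
\]
Then $G_1*G_2$ would have a surjective endomorphism that is not injective. However, knot groups are residually finite \cite{He}, free products of residually finite groups are residually finite, and a finitely generated residually finite group has no such endomorphism.
\end{proof}

\section{Regularity of Data and Neural Networks}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
Let $n\ge2$. The statement that all disc-separated data in $\R^n$ is narrowly classifiable holds
\begin{enumerate}
\item for arbitrary compact classes if and only if $n=2$;
\item for polyhedral classes if and only if $n\le3$;
\item for classes that are compact smooth submanifolds if and only if $n\ne4$.
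\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition \ref{balls} throughout. For the positive statements, choose disjoint open sets $U_i\supset A_i$. If $n=2$, the Schoenflies theorem gives an open neighborhood of $A_i$ in $U_i$ that is homeomorphic, hence diffeomorphic, to $\R^2$. It contains the required ball. The other positive statements follow from Theorem \ref{positive}, since all points are mild in those cases.

For $n\ge5$, Theorem \ref{pair} gives polyhedral counterexamples. Indeed, let $J$ be a nontrivial knot with Alexander polynomial $1$. Then the commutator subgroup of its group is nontrivial and perfect.

For $n=4$, take $R\subset S^4$ from Theorem \ref{exotic}. Let $B(r)\subset\R^4$ be the closed round ball of radius $r$. Choose a homeomorphism $e:\R^4\to R$ such that $e(B(1))$ lies in no smooth ball in $R$. The sets $A_1=e(B(2))$ and $A_2=S^4\setminus e(\Int B(3))$ are disjoint discs, by the generalized Schoenflies theorem \cite{Br}. Delete a point between them, so that both lie in $\R^4$. Choose compact $4$-dimensional submanifolds, smooth or PL as desired, with
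\[
e(B(1))\subset N_1\subset A_1,\qquad S^4\setminus e(\Int B(4))\subset N_2\subset A_2,
\]
and put $\D_i=\partial N_i$. A smooth ball in $\R^4$ that contains $\partial N_i$ also contains $N_i$, since its complement is connected and unbounded. If the classes lay in disjoint smooth balls, the first would therefore contain $e(B(1))$ and lie in $R$, which is impossible.

For compact classes in $\R^3$, take Antoine's necklace. Let $\D_1$ be its part inside one solid torus $T$ of the first stage, and let $\D_2$ be the rest. Alexander's construction \cite{Al} places a Cantor set on a disc inside any connected open set containing it. This gives discs around $\D_1$ and $\D_2$ in $\Int T$ and in $\R^3\setminus T$ respectively. On the other hand, no smooth sphere in the complement of the necklace separates it \cite{An}.
\end{proof}

For $n\ge5$ the gap between smooth and polyhedral data can be described exactly in terms of knots. Say that a closed PL $(n-2)$-submanifold of $\R^n$ has \textit{singularities of type $J$} if near each of its points it is either locally flat or modeled on $\R^{n-4}\times(\R^4,cJ)$.

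\begin{theorem}\label{knots}
Let $n\ge5$ and let $J$ be a knot. The following are equivalent.
\begin{enumerate}
\item All disc-separated data in $\R^n$ whose classes have singularities of type $J$ is narrowly classifiable.
\item The group of $J$ has no nontrivial perfect subgroup.
\end{enumerate}
\end{theorem}

\begin{proof}
Each point of such a class has arbitrarily small neighborhoods in which the complement of the class has group $\mathbb Z$ or $G$. So (2) makes every point mild, and (1) follows from Theorem \ref{positive} and Proposition \ref{balls}. If (2) fails, then (1) fails by Theorem \ref{pair} and Proposition \ref{balls}.
\end{proof}

We end with an example. Let $D=S^3\sqcup S^3$, with one label on each sphere, and let $h:D\to\R^5$ be a PL embedding whose classes lie in disjoint discs. Suppose that the singularities are of trefoil type. The commutator subgroup of the trefoil group is free, as it is for every fibered knot, so a leaky ReLU network of width $5$ classifies the data. Now replace the trefoil by its untwisted Whitehead double, which has Alexander polynomial $1$. Then for a suitable $h$, no network of width $5$ with monotone activations classifies the data. We make the following observations.

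\begin{enumerate}
\item Width $6$ suffices for this data \cite{HS,YZZ}, so its minimum width is exactly $6$. The manifold $D$ is the same in the two cases, and in both cases the classes can be contracted to points without meeting each other.
\item The singular set of the counterexample consists of one circle in each class. By Theorem \ref{positive}, no counterexample with $n\geq5$ has a finite singular set.
\item A ReLU network maps polyhedra to polyhedra. Suppose that one of its layers has width $k$ and separates polyhedral data in the sense of \cite{HI}. By Theorem \ref{main}, further leaky ReLU layers of width $k$ are guaranteed to finish the classification if and only if $k\le3$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Al} J. W. Alexander, \textit{Remarks on a point set constructed by Antoine}, Proc. Nat. Acad. Sci. USA 10 (1924).

\bibitem{An} L. Antoine, \textit{Sur l'hom\'eomorphie de deux figures et de leurs voisinages}, J. Math. Pures Appl. 4 (1921).

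\bibitem{Bi} R. H. Bing, \textit{A homeomorphism between the 3-sphere and the sum of two solid horned spheres}, Ann. of Math. 56 (1952).

\bibitem{Br} M. Brown, \textit{A proof of the generalized Schoenflies theorem}, Bull. Amer. Math. Soc. 66 (1960).

\bibitem{Ca} J. W. Cannon, \textit{The recognition problem: what is a topological manifold?}, Bull. Amer. Math. Soc. 84 (1978).

\bibitem{Ce} A. V. \v Cernavski\u\i, \textit{Coincidence of local flatness and local simple-connectedness for embeddings of $(n-1)$-dimensional manifolds in $n$-dimensional manifolds when $n>4$}, Mat. Sb. 91 (1973).

\bibitem{Da73} R. J. Daverman, \textit{Locally nice codimension one manifolds are locally flat}, Bull. Amer. Math. Soc. 79 (1973).

\bibitem{Da75} R. J. Daverman, \textit{Wild spheres in $E^n$ that are locally flat modulo tame Cantor sets}, Trans. Amer. Math. Soc. 206 (1975).

\bibitem{Da77} R. J. Daverman, \textit{Every crumpled $n$-cube is a closed $n$-cell-complement}, Michigan Math. J. 24 (1977).

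\bibitem{DF} S. DeMichelis and M. H. Freedman, \textit{Uncountably many exotic $R^4$'s in standard 4-space}, J. Differential Geom. 35 (1992).

\bibitem{Ed} R. D. Edwards, \textit{Suspensions of homology spheres}, arXiv:math/0610573.

\bibitem{GM} M. Golla and M. Marengon, \textit{Splitting links by integer homology spheres}, arXiv:2403.00064.

\bibitem{GS} R. E. Gompf and A. I. Stipsicz, \textit{4-Manifolds and Kirby Calculus}, Amer. Math. Soc., 1999.

\bibitem{HI} M. Hajij and K. Istvan, \textit{Topological deep learning: classification neural networks}, arXiv:2102.08354.

\bibitem{HS} B. Hanin and M. Sellke, \textit{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

\bibitem{He} J. Hempel, \textit{Residual finiteness for 3-manifolds}, in Combinatorial Group Theory and Topology, Ann. of Math. Stud. 111, 1987.

\bibitem{Hi} M. W. Hirsch, \textit{Immersions of manifolds}, Trans. Amer. Math. Soc. 93 (1959).

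\bibitem{Hw} G. Hwang, \textit{Minimum width for deep, narrow MLP: a diffeomorphism approach}, arXiv:2308.15873.

\bibitem{Jo} J. Johnson, \textit{Deep, skinny neural networks are not universal approximators}, arXiv:1810.00393.

\bibitem{Ma} B. Mazur, \textit{A note on some contractible 4-manifolds}, Ann. of Math. 73 (1961).

\bibitem{Mc} D. R. McMillan, Jr., \textit{A criterion for cellularity in a manifold}, Ann. of Math. 79 (1964).

\bibitem{RL} J. Ren and L.-H. Lim, \textit{Low-dimensional topology of deep neural networks}, arXiv:2606.31856.

\bibitem{St} J. Stallings, \textit{The piecewise-linear structure of Euclidean space}, Proc. Cambridge Philos. Soc. 58 (1962).

\bibitem{Ya} X.-S. Yang, \textit{Dimensionality reduction and width of deep neural networks based on topological degree theory}, arXiv:2511.06821.

\bibitem{YZZ} X.-S. Yang, X. Zhou and Q. Zhou, \textit{Relocation of compact sets in $\R^n$ by diffeomorphisms and linear separability of datasets in $\R^n$}, arXiv:2604.21393.

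\end{thebibliography}

\end{document}
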